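\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of the characterization\\ of Bregman functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauwels showed that a continuous Legendre function on a convex body
$C\subset\RR^n$ is a Bregman function exactly when $C$ is a polytope and the
function is strictly convex up to the boundary. We give a short, self-contained
proof. The polytope comes from a covering argument: finitely many Bregman balls
cover the interior of $C$, and $C$ must be the convex hull of their centers. The
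other three implications all follow from one comparison between the Bregman
divergence and the midpoint convexity gap.
\end{abstract}

\section{Introduction}

Throughout, $C\subset\RR^n$ is a compact convex set with nonempty interior, and
$h\colon C\to\RR$ is a continuous Legendre function. This means that $h$ is
convex and has the following properties.
\begin{itemize}
\item It is continuous relative to $C$.
\item It is essentially smooth: it is of class $C^1$ on $\inter C$ and, whenever
$x\in\bd C$ and $w\in\inter C$,
\begin{equation}\label{eq:smooth}
\langle\nabla h(x+t(w-x)),\,w-x\rangle\to-\infty\qquad\text{as }t\downarrow0.
\end{equation}
\item Its restriction to $\inter C$ is strictly convex.
\end{itemize}
Its Bregman divergence is
\[
D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,
\qquad y\in C,\ x\in\inter C.
\]
A polytope is the convex hull of a finite set.

\subsection{Sequential convergence analysis}

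One calls $h$ a \emph{Bregman function} if, for every $y\in C$ and every
sequence $(x_k)$ in $\inter C$,
\begin{align}
D_h(y,x_k)\to0\quad&\Longrightarrow\quad x_k\to y,\tag{A}\label{eq:A}\\
x_k\to y\quad&\Longrightarrow\quad D_h(y,x_k)\to0.\tag{B}\label{eq:B}
\end{align}
These requirements originate in \cite{bregman,censorlent} and are used to prove
that iterates converge. Under the usual hypotheses, mirror descent
\cite{beckteboulle}, Bregman gradient methods \cite{bbt} and Bregman proximal
methods \cite{chenteboulle} produce sequences with a Fej\'er type property: each
cluster point $y$ is a solution, and $D_h(y,x_k)$ has a limit. This limit is zero
by \eqref{eq:B}, applied along a subsequence, and then \eqref{eq:A} gives
$x_k\to y$.

\subsection{Main results}

We give a new proof of the following theorem.

\begin{theorem}[Pauwels \cite{pauwels}]\label{th:main}
For $C$ and $h$ as above:
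\begin{itemize}
\item condition \eqref{eq:A} is equivalent to strict convexity of $h$ on all
of $C$;
\item condition \eqref{eq:B} is equivalent to $C$ being a polytope.
\end{itemize}
\end{theorem}

The four implications are Propositions~\ref{prop:necessary}
and~\ref{prop:sufficient} and Lemmas~\ref{lem:Asufficient}
and~\ref{lem:Anecessary}. Besides compactness, their proofs use three textbook
facts \cite[Theorems 25.1, 6.1 and Corollary 11.4.2]{rockafellar}:
\begin{itemize}
\item the gradient inequality $D_h\ge0$;
\item if $x\in C$, $w\in\inter C$ and $0<t\le1$, then $x+t(w-x)\in\inter C$, so
that $\inter C$ is dense in $C$;
\item a point outside a nonempty compact convex set can be strictly separated
from it by a linear form.
\end{itemize}

The only earlier proof of the whole theorem that we know is the one in
\cite{pauwels}. To obtain a polytope from \eqref{eq:B}, it shows that $D_h$ blows
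up along chords, locates the ends of chords passing near an extreme point, and
deduces that extreme points cannot accumulate. Minkowski's theorem on extreme
points then concludes. Two other implications rest on the upper semicontinuity
lemma of Tseng and Bertsekas for directional derivatives \cite[Lemma 1]{tseng}.
The fourth is quoted from Kiwiel \cite[Lemma 2.16]{kiwiel}.

We replace the study of chords and extreme points by a finite cover and one
separating hyperplane. This argument appears to be new. We replace both quoted
lemmas by the midpoint bounds of Lemma~\ref{lem:midpoint}, which reduce each
remaining implication to the continuity of $h$. Our two auxiliary lemmas are
known facts; we prove them and give their sources where they appear.

\section{Condition \eqref{eq:B}}

\subsection{Intuition: covering by Bregman balls}

Call $\{x\in\inter C: D_h(y,x)\le1\}$ the Bregman ball centered at $y\in C$.
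Under \eqref{eq:B} it contains all interior points close to $y$, so finitely many
such balls cover $\inter C$.

Consider the example of \cite[Section 2.1]{pauwels}, found independently in
\cite{azizian}: $C$ is the unit disk and $h(x)=-\sqrt{1-\|x\|^2}$. Here
\[
D_h(y,x)=h(y)+\frac{1-\langle x,y\rangle}{\sqrt{1-\|x\|^2}},
\]
which tends to $+\infty$ when $x$ approaches a point of the circle other than
$y$. Hence no finite cover exists. In general, if some point of $C$ lies beyond
all the centers in a direction $p$, then a point whose gradient is a large
multiple of $p$ lies in none of the balls.

\subsection{First implication}

\begin{proposition}\label{prop:necessary}
If \eqref{eq:B} holds, then $C$ is a polytope.
\end{proposition}

We need a classical property of Legendre functions with bounded domain (see
\cite[Section 26]{rockafellar}).

\begin{lemma}\label{lem:onto}
Every $p\in\RR^n$ equals $\nabla h(x)$ for some $x\in\inter C$.
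\end{lemma}

\begin{proof}
Let $x$ minimize $h-\langle p,\cdot\rangle$ over $C$. Fix $w\in\inter C$ and put
$x_t=x+t(w-x)$ for $0<t\le1$. By the gradient inequality and minimality,
\[
\langle\nabla h(x_t),w-x\rangle\ \ge\ \frac{h(x_t)-h(x)}{t}\ \ge\
\langle p,w-x\rangle .
\]
So \eqref{eq:smooth} excludes $x\in\bd C$, and at an interior minimizer
$\nabla h(x)=p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
By \eqref{eq:B}, each $y\in C$ has an open neighborhood $U_y$ such that
$D_h(y,\cdot)\le1$ on $U_y\cap\inter C$. Choose a finite set $F\subset C$ with
$C\subset\bigcup_{y\in F}U_y$. We claim that $C=\conv F$.

Suppose that $z\in C\setminus\conv F$. By separation, there is $p$ with
$\langle p,z-y\rangle>0$ for all $y\in F$. After multiplying $p$ by a large
positive number, we have
\[
\langle p,z-y\rangle>1+h(z)-h(y)\qquad\text{for all }y\in F.
\]
Take $x\in\inter C$ with $\nabla h(x)=p$. Then for all $y\in F$,
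\[
D_h(y,x)\ \ge\ D_h(y,x)-D_h(z,x)\ =\ h(y)-h(z)+\langle p,z-y\rangle\ >\ 1 .
\]
Thus $x$ lies in no $U_y$ with $y\in F$, a contradiction.
\end{proof}

\subsection{Reverse implication}

\begin{proposition}\label{prop:sufficient}
If $C$ is a polytope, then \eqref{eq:B} holds.
\end{proposition}

Define the midpoint gap
\[
J(y,x)=h(y)+h(x)-2h\Big(\frac{y+x}{2}\Big)\ \ge\ 0 .
\]
It involves no gradient and is continuous on all of $C\times C$.

\begin{lemma}\label{lem:midpoint}
Let $x,y\in C$ and $m=(y+x)/2$. Then
\begin{align}
D_h(y,m)&\le J(y,x)\qquad\text{if }m\in\inter C,\label{eq:upper}\\
D_h(y,x)&\ge J(y,x)\qquad\text{if }x\in\inter C.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
In the respective cases,
\[
J(y,x)=D_h(y,m)+D_h(x,m),\qquad J(y,x)=D_h(y,x)-2D_h(m,x),
\]
because the gradient terms cancel. Now use $D_h\ge0$.
\end{proof}

The function $J/2$ is the Jensen difference of Burbea and Rao \cite{burbearao},
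and the first identity can be found in \cite[Section II]{nielsenboltz}. Comparing
convexity gaps with $D_h$ is also standard in the theory of total convexity
\cite{butnariuiusem,biz}. The use of the reflected point $2x_k-y$ in the next
proof is taken from \cite[Lemma 4]{pauwels}.

\begin{proof}[Proof of Proposition~\ref{prop:sufficient}]
Let $C=\conv\{v_1,\dots,v_N\}$. If \eqref{eq:B} fails, there are $\epsilon>0$
and interior points $x_k\to y$ with $D_h(y,x_k)\ge\epsilon$ for all $k$. Write
$x_k=\sum_i\lambda_{k,i}v_i$ as a convex combination. Passing to a subsequence,
assume that $\lambda_{k,i}\to\lambda_i$ for each $i$, so that
$y=\sum_i\lambda_iv_i$.

The numbers $2\lambda_{k,i}-\lambda_i$ sum to $1$. They are nonnegative for large
$k$: this is trivial if $\lambda_i=0$, and otherwise the limit is $\lambda_i>0$.
Hence $2x_k-y\in C$ for large $k$, and \eqref{eq:upper} gives the contradiction
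\[
\epsilon\le D_h(y,x_k)\le J(y,2x_k-y)\to J(y,y)=0.\qedhere
\]
\end{proof}

\section{Condition \eqref{eq:A}}

Strict convexity of $h$ on $C$ is equivalent to
\begin{equation}\label{eq:strict}
J(y,x)=0\quad\Longrightarrow\quad x=y\qquad(x,y\in C).
\end{equation}
Indeed, $t\mapsto(1-t)h(y)+th(x)-h((1-t)y+tx)$ is concave and nonnegative on
$[0,1]$, so it is positive on $(0,1)$ exactly when it is positive at $1/2$.

The first lemma below is Kiwiel's \cite[Lemma 2.16]{kiwiel}; see
\cite{solodov,bbc} for closely related statements. The second is
\cite[Lemma 6]{pauwels}, where it is traced to
\cite[Proposition 1.2.6]{butnariuiusem}.

\begin{lemma}\label{lem:Asufficient}
If $h$ is strictly convex on $C$, then \eqref{eq:A} holds.
\end{lemma}

\begin{proof}
If $D_h(y,x_k)\to0$, then $J(y,x_k)\to0$ by \eqref{eq:lower}. Every cluster point
$x$ of $(x_k)$ therefore satisfies $J(y,x)=0$, hence $x=y$. Since $C$ is compact,
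$x_k\to y$.
\end{proof}

\begin{lemma}\label{lem:Anecessary}
If \eqref{eq:A} holds, then $h$ is strictly convex on $C$.
\end{lemma}

\begin{proof}
We check \eqref{eq:strict}. Let $J(y,x)=0$ and choose interior points $x_k\to x$.
The midpoints $m_k=(y+x_k)/2$ are interior, and by \eqref{eq:upper},
\[
0\le D_h(y,m_k)\le J(y,x_k)\to J(y,x)=0 .
\]
Condition \eqref{eq:A} gives $m_k\to y$. Thus $(y+x)/2=y$, that is, $x=y$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Extensions}

\subsection{Lower semicontinuous $h$}

We never used strict convexity on $\inter C$ as a standing assumption, nor the
continuity of $\nabla h$. The covering argument also needs very little regularity
at the boundary. It gives the result of \cite[Section 4.2]{pauwels} without the
assumption, made there, that $h$ is bounded.

\begin{corollary}
Let $C\subset\RR^n$ be compact and convex with nonempty interior, and let
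$h\colon C\to\RR$ be convex, lower semicontinuous and essentially smooth. Then
\eqref{eq:B} holds exactly when $C$ is a polytope, and in that case $h$ is
continuous on $C$.
\end{corollary}

\begin{proof}
In the proof of Proposition~\ref{prop:necessary}, continuity served only to
produce the minimizer in Lemma~\ref{lem:onto}. Lower semicontinuity suffices for
this, so \eqref{eq:B} forces $C$ to be a polytope. Conversely, a real-valued
convex function on a polytope is upper semicontinuous, by the theorem of Gale,
Klee and Rockafellar \cite{gkr}. So if $C$ is a polytope, then $h$ is continuous
and Proposition~\ref{prop:sufficient} applies.
\end{proof}

\subsection{Unbounded domain}

The finite cover depends on the compactness assumed in Theorem~\ref{th:main}.
The intermediate results of \cite{pauwels} also apply to unbounded closed
domains, where \eqref{eq:B} corresponds to local polyhedrality. We do not reprove
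that extension and refer to \cite[Section 4.1]{pauwels}.

\end{document}
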